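# Sensitivity Updates in MPC Can Amplify Noise Exponentially in the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the performance of model predictive control without terminal conditions depends on the horizon $N$ when sensitivity updates are used. We consider linear plants with positive definite quadratic costs, polyhedral input constraints, global cost controllability and disturbances of size $\Delta$. For long horizons, reoptimizing and not updating at all both give asymptotic stage costs $O(\Delta^2)$, uniformly in $N$. For any $1<\kappa<\lambda$ we construct a plant with four states, spectral radius $\lambda$ and equilibrium input on the boundary of the constraints, on which sensitivity updates behave very differently. Under independent uniform disturbances and for large $N$, their average cost is almost surely at least $c\kappa^{2N}\Delta^2/N$, even if every infeasible update is replaced by a reoptimization. A general upper bound shows that no $\kappa>\lambda$ is possible. A variant with bounded inputs diverges, from a suitable initial state, with probability tending to one. Two simple modifications of the update restore a uniform bound.

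## 1. Introduction

Model predictive control (MPC) generates a feedback by solving a finite horizon optimal control problem at every sampling instant. Stability can be enforced by terminal constraints and costs, see Mayne et al. (2000). It also follows from a relaxed Lyapunov inequality, which holds for long horizons under a controllability condition, cf. Grimm et al. (2005) and Grüne and Rantzer (2008). In the second approach the suboptimality index tends to one as the horizon grows.

To hide the computing time, the problem may be solved for a predicted state and corrected by its sensitivity once the measurement arrives. Zavala and Biegler (2009) proved robust stability of this scheme with terminal conditions. Pannek and Gerdts (2012) removed these conditions and obtained a performance estimate with an offset proportional to the disturbance bound, see also Pannek et al. (2013) and, for multistep schemes, Palma (2015). The offset contains Lipschitz constants of the problem with fixed horizon. An infeasible update is commonly clipped, cf. Yang and Biegler (2013), and Pannek and Gerdts suggest that only violations in the first step require treatment.

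Here, we ask whether such an estimate can be made independent of the horizon. Horizon independent perturbation bounds are known under uniform regularity assumptions, which constraints can destroy, see Lin et al. (2022). Upper bounds for unstable plants may contain constants that are exponential in the horizon, as in Köhler (2026). The largest local gain of linear MPC was studied by Schulze Darup et al. (2017), and Li et al. (2026) showed that it is hard to approximate for parametric quadratic programs. These results do not bound the cost of the updated closed loop from below. The nonrobustness examples of Grimm et al. (2004) are nonlinear and concern the exact MPC feedback.

We show that the answer is negative already for linear quadratic problems with input constraints, and we determine the worst exponential rate for a given spectral radius. To our knowledge, this is the first lower bound on the horizon dependence of the closed loop cost of sensitivity updates. It needs no adversarial disturbance. A large gain at some state would not suffice to prove it: we also show that the mean square of the sensitivity over any fixed cube is bounded uniformly in the horizon. However, the closed loop does not sample the states evenly. In our example, a successful update places the next prediction exactly on a plane where the sensitivity is exponentially large, and the update computed there is feasible.

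Section 2 fixes the setting and Section 3 gives an estimate for abstract updates. Section 4 contains the upper bound for sensitivity updates and the two modifications. The lower bound is proved in Section 5 and evaluated for one choice of parameters in Section 6. Section 7 concludes.

## 2. Setup and Preliminaries

We consider the system
$$x(n+1)=A\bar x(n)+B\bar u(n),\qquad \bar x(n)=x(n)+w(n).\tag{1}$$
Here $\bar x(n)\in\mathbb R^p$ is the true state, which is measured at time $n$, and $x(n)$ is its prediction. The applied control $\bar u(n)$ lies in a polyhedron $\mathbb U$ containing $0$. The initial prediction $x(0)$ is given, and $w(n)\in[-\Delta,\Delta]^p$ with $\Delta>0$. We call the disturbances *random* if they are independent and uniformly distributed on this cube. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $a_+=\max\{a,0\}$.

The stage cost $\ell$ is a positive definite quadratic form in $(x,u)$, possibly with cross terms. With $x_u(\cdot)$ denoting the undisturbed trajectory starting at $x$, let
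$$J_N(x,u)=\sum_{k=0}^{N-1}\ell(x_u(k),u(k)),\qquad V_N(x)=\min_{u\in\mathbb U^N}J_N(x,u),$$
and $V_0=0$. The minimizer $u^\star(\cdot,x)$ is unique, and $\mu_N(x)=u^\star(0,x)$ is the MPC feedback. We use the following global cost controllability condition.

**Assumption 2.1.** There is $\gamma\ge1$ such that $V_N(x)\le\gamma\,\ell(x,u)$ for all $N$, all $x$ and all $u\in\mathbb U$.

Equivalently, $V_N(x)\le\Gamma|x|^2$ for some $\Gamma$ independent of $N$. The letters $c,C$ denote positive constants that depend only on $A,B,\ell,\gamma$ and may change from line to line.

The next lemma collects standard consequences. The argument for (2) follows Grimm et al. (2005). The one for (4) is the usual derivation of Hölder stability from quadratic growth, cf. Bonnans and Shapiro (2000).

**Lemma 2.2.** *Under Assumption 2.1 there is a constant $C_\mu$ such that, for all $N\ge2$ and with $\alpha_N=1-\gamma^2/(N-1)$,*
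$$V_N(Ax+B\mu_N(x))\le V_N(x)-\alpha_N\,\ell(x,\mu_N(x)),\tag{2}$$
$$V_N(x)-V_N(x')\le4\Gamma|x|\,|x-x'|,\tag{3}$$
$$|\mu_N(x+w)-\mu_N(x)|^2\le C_\mu|w|(|x|+|w|).\tag{4}$$

**Proof:** Let $\ell_k$ be the stage costs along the optimal trajectory. For some $1\le k\le N-1$ we have $\ell_k\le V_N(x)/(N-1)\le\gamma\ell_0/(N-1)$. Following this trajectory up to stage $k$ and continuing optimally bounds the left side of (2) by $\sum_{i=1}^{k-1}\ell_i+\gamma\ell_k\le V_N(x)-\ell_0+\gamma\ell_k$. This gives (2).

The function $V_N$ is convex and nonnegative, and (3) is trivial for $x=0$. If $\nu\ne0$ is a subgradient at $x\ne0$, then $|x||\nu|\le V_N(x+|x|\nu/|\nu|)\le4\Gamma|x|^2$. This gives (3).

Finally, let $u,u'$ be optimal for $x$ and $x'=x+w$. Their midpoint is admissible, so the parallelogram identity and (3) yield
$$\tfrac12J_N(w,u'-u)\le V_N(x)+V_N(x')-2V_N(x+w/2)\le2\Gamma(|x|+|x'|)|w|.$$
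The left side is at least $c|u'(0)-u(0)|^2$. ∎

We set $N_0=\lceil2\gamma^2\rceil+1$, so that $\alpha_N\ge1/2$ for $N\ge N_0$.

## 3. Stability

Following Pannek and Gerdts (2012), we first leave the form of the update open. We describe it by its correction
$$e(n)=\bar u(n)-\mu_N(x(n)).$$

**Theorem 3.1.** *Let Assumption 2.1 hold, let $N\ge N_0$, and suppose that for some $M\ge1$ and all $n$*
$$|e(n)|^2\le M\Delta\,(|x(n)|+M\Delta).\tag{5}$$
*Then, with $\theta=1-1/(4\gamma)$,*
$$|x(n)|^2+\ell(\bar x(n),\bar u(n))\le C\big(\theta^n|x(0)|^2+M^2\Delta^2\big).\tag{6}$$
*If (5) holds only in conditional expectation given $x(n)$, then (6) holds in expectation.*

**Proof:** Write $x=x(n)$ and $x^+=Ax+B\mu_N(x)$. By (2) and Assumption 2.1, $V_N(x^+)\le(1-\frac1{2\gamma})V_N(x)$. We have $x(n+1)=x^++h$ with $h=Aw(n)+Be(n)$. Using (3), $V_N\ge c|\cdot|^2$ and Young's inequality, we obtain
$$\begin{aligned}V_N(x(n+1))&\le V_N(x^+)+4\Gamma(|x^+|+|h|)|h|\\&\le\big(1-\tfrac1{3\gamma}\big)V_N(x)+C(\Delta^2+|e(n)|^2).\end{aligned}$$
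By (5) and Young's inequality again, this is at most $\theta V_N(x)+CM^2\Delta^2$. Iteration bounds $|x(n)|^2$. Moreover,
$$\ell(\bar x(n),\bar u(n))\le2V_N(x)+C(\Delta^2+|e(n)|^2),$$
which gives (6). Both displayed bounds are affine in $|e(n)|^2$, so the proof also works in expectation. ∎

Without an update we have $e=0$. For full reoptimization, $\bar u=\mu_N(\bar x)$, condition (5) follows from (4). Hence both schemes satisfy
$$\ell(\bar x(n),\bar u(n))\le C\big(\theta^n|x(0)|^2+\Delta^2\big)\qquad\text{for all }N\ge N_0.\tag{7}$$

## 4. Sensitivity theory

Let $F(x)$ be the face of $\mathbb U^N$ that contains $u^\star(\cdot,x)$ in its relative interior. Let $Z(x)$ be the linear space parallel to $F(x)$, that is, the directions which keep all active constraints active. The sensitivity $G(x)$ is the linear map
$$G(x)w=\operatorname*{argmin}_{v\in Z(x)}J_N(w,v),\tag{8}$$
and $S(x)w$ denotes the first element of this sequence. In particular,
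$$c|S(x)w|^2\le J_N(w,v)\qquad\text{for all }v\in Z(x).\tag{9}$$

We recall the structure of the solution, cf. Bemporad et al. (2002). For a fixed face $F$, the minimizer of $J_N(x,\cdot)$ on the affine hull of $F$ is affine in $x$, with linear part given by (8). We have $F(x)=F$ exactly if this minimizer lies in the relative interior of $F$ and the negative gradient lies in the corresponding normal cone. So there are finitely many convex regions $\{x:F(x)=F\}$, and on each of them $u^\star$ is affine with linear part $G$. Since $\mu_N$ is continuous, a bound on $\|S\|$ along a segment is a Lipschitz constant for $\mu_N$ on that segment. Under the regularity conditions of Fiacco (1983), $G(x)$ is the usual derivative $\partial u^\star/\partial x$.

**Algorithm 4.1 (sensitivity scheme).** At each time $n$:

1. Measure $\bar x=\bar x(n)$, and put $x=x(n)$ and $w=\bar x-x$.
2. If $\mu_N(x)+S(x)w\in\mathbb U$, apply this control.
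3. Otherwise apply either $\mu_N(\bar x)$ or any control in $\mathbb U$ with $|e|\le|S(x)w|$, chosen by a causal measurable rule.
4. Predict $x(n+1)$ by (1), and compute $\mu_N$ and $S$ there.

Step 3 covers clipping (projection onto $\mathbb U$), shortening the correction, discarding it, and reoptimizing.

**Theorem 4.2.** *Under Assumption 2.1 and for $N\ge N_0$, every sensitivity scheme satisfies*
$$\ell(\bar x(n),\bar u(n))\le C\Big(\theta^n|x(0)|^2+\Delta^2\sum_{k=0}^{N-1}\|A^k\|^2\Big).$$

**Proof:** Taking $v=0$ in (9) gives
$$\|S(x)\|^2\le C\sum_{k=0}^{N-1}\|A^k\|^2.\tag{10}$$
Together with (4), this verifies (5) with $M^2=C\sum_{k<N}\|A^k\|^2$. ∎

The bound is uniform in $N$ if $A$ is Schur stable. If $A$ has spectral radius $\lambda>1$, it grows like $\lambda^{2N+o(N)}$. This growth can be removed by modifying the update. The second modification below uses the idea of randomized smoothing, cf. Duchi et al. (2012).

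**Proposition 4.3.** *Let Assumption 2.1 hold and let $N\ge N_0$.*

*(i) Shorten $S(x)w$, if necessary, to length $(C_\mu|w|(|x|+|w|))^{1/2}$, add it to $\mu_N(x)$, and clip. This update satisfies (7). It equals $\mu_N(\bar x)$ whenever $\mu_N(x)+S(x)w$ does.*

*(ii) If $x'$ is uniformly distributed on $x+[-\Delta,\Delta]^p$, then*
$$\mathbb E\|S(x')\|^2\le C(1+|x|/\Delta).\tag{11}$$
*If such an $x'$ is drawn independently at every step, then clipping $\mu_N(x')+S(x')(\bar x-x')$ gives an update that satisfies (7) in expectation.*

**Proof:** Clipping does not increase the distance to $\mu_N(x)$. So (i) follows from Theorem 3.1 and (4).

Almost every $x'$ is interior to its region. There $V_N(x'+w)$ is quadratic for small $w$, with second order part $J_N(w,G(x')w)$. Hence the squared norm of the $i$-th column of $S(x')$ is at most $C\,\partial_i^2V_N(x')$. By convexity, the integral of $\partial_i^2V_N$ along a segment crossing the cube in direction $i$ is at most the increase of the slope. By (3), this is at most $C(|x|+\Delta)$. Fubini's theorem and summation over $i$ give (11).

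Finally, $|e|\le|\mu_N(x')-\mu_N(x)|+2\sqrt p\,\Delta\|S(x')\|$. By (4) and (11), condition (5) holds in conditional expectation with $M=C$. ∎

## 5. Lower bound

Fix $1<\kappa<\lambda$ and set
$$\beta=\frac\lambda\kappa,\qquad q=\frac{\beta+\beta^{-1}}2-1>0,\qquad\eta=\frac1{16}\min\{1,q/3\}^{1/2}.$$
The state is $x=(y,z,s,t)$ and we write $\xi=(y,z)$. The control is $u=(u_0,u_1,u_2,u_3)$, and the plant is
$$\begin{aligned}y^+&=y+u_0+u_1-u_2,& s^+&=s/4,\\ z^+&=\lambda(z+u_1+u_2-2u_3),& t^+&=t/8.\end{aligned}\tag{12}$$
Its spectral radius is $\lambda$. The constraint set is $\mathbb U=\mathbb R\times[-b,\infty)^3$ with $b\ge0$. The equilibrium input $0$ lies on its boundary if $b=0$ and in its interior if $b>0$. With $r=(u_1+u_2+u_3)/3$, the stage cost is
$$\ell(x,u)=u_0^2+Q(\xi)+Q(\xi^+)+\eta^2(r+s-t)^2+s^2+t^2,\tag{13}$$
where $Q(\xi)=q\big((y-z)^2+z^2\big)\ge\frac q3|\xi|^2$.

If $\ell(x,u)=0$, then $x=0$, $u_0=0$, $u_1=u_2=u_3$ and $r=0$. So $\ell$ is positive definite. The unique control with $u_0=0$, $\xi^+=0$ and prescribed $r$ is
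$$D(\xi,r)=\Big(0,\ r-\frac z6-\frac y2,\ r-\frac z6+\frac y2,\ r+\frac z3\Big).$$
Its last three entries are at least $r-|\xi|$. Applying $D(\xi,|\xi|)$ once and $0$ afterwards is admissible and costs at most $C|x|^2$. Thus Assumption 2.1 holds with $\gamma$ independent of $b$. From now on, all constants depend only on $\kappa$ and $\lambda$.

The uncontrolled states $s,t$ determine when the constrained inputs are worth using. We put
$$m_k=4^{-k}s-8^{-k}t-b,\qquad m=m_0.$$
Bars refer to $\bar x=x+w$.

**Lemma 5.1.** *For the plant (12), (13), all $N\ge1$ and all $b\ge0$, the following hold.*

*(a) The control $u=\mu_N(x)$ satisfies $\max\{|u_0|,|\xi^+|\}\le(|\xi|+m)_+/16$.*

*(b) If $|\xi|>m$, then $\|S(x)\|\le C$. If $m_k<0$ for some $k<N$, then $\|S(x)\|\le C\lambda^k$.*

*(c) If $|\xi|+m<0$, then $\mu_N(x)+S(x)w=D(\bar\xi,\bar t-\bar s)$. This control steers $\bar\xi$ to $0$, and it lies in $\mathbb U$ if $|\bar\xi|+\bar m\le0$.*

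*(d) Let $\xi=0$ and $m_k\ge0$ for all $k<j$, where $1\le j\le N$. Then*
$$\mu_N(x)+S(x)w=(g\,w_z-a\,w_y,\,-b,\,-b,\,-b)\in\mathbb U$$
*for all $w$, where $0<a<1$ and $g\ge q\kappa^j$.*

**Proof:** We begin with two observations. Suppose that $\xi=0$. Then the controls $D(0,-b+(-m_k)_+)$ minimize every term of $J_N$ separately, so they are optimal. At stage $k$, all three constraints are active if $m_k\ge0$, and none is active otherwise. The same termwise comparison shows that $V_N(0,s,t)\le V_N(\xi,s,t)$ for every $\xi$.

The second observation concerns problem (8).

> (∗) Suppose that no constraint is active at stage $j$, and that at each later stage either all or none are active. From stage $j$ on, apply $D(\xi,t-s)$ to the current state of problem (8) at the unconstrained stages, and apply $0$ at the others. This minimizes each remaining term separately. The minimal remaining cost is $Q(\xi(j))$ plus a quantity independent of the earlier controls.

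(a) Compare $u=\mu_N(x)$ with the admissible control $D(\xi,\max\{|\xi|-b,\,t-s\})$. Dynamic programming and the first observation give
$$u_0^2+Q(\xi^+)+\eta^2(r+s-t)^2\le\eta^2(|\xi|+m)_+^2.\tag{14}$$
The claim follows from the choice of $\eta$.

(b) Suppose that all three constraints are active at stage $0$. Then $r+s-t=m$. We must have $m\ge0$, since otherwise raising $u_1,u_2,u_3$ by the same small amount lowers the cost without changing the trajectory. Also $\xi^+=(y+u_0,\lambda z)$, so (a) gives $|\xi|\le|\xi^+|+|u_0|\le(|\xi|+m)/8$. Hence $|\xi|\le m$.

Therefore some constraint is inactive at stage $0$ if $|\xi|>m$. Applying this to the tail of the optimal solution, some constraint is inactive at stage $k$ if $m_k<0$.

Now let the constraint on $u_i(k)$ be inactive. Each of $u_1,u_2,u_3$ acts on $z$, and $u_0$ acts on $y$ alone. So there is $v\in Z(x)$, with only $v_0(k)$ and $v_i(k)$ nonzero, that steers the $\xi$-part of $w$ to $0$ at stage $k+1$. It satisfies $J_N(w,v)\le C\lambda^{2k}|w|^2$, and (9) gives both claims.

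(c) By (14), $\mu_N(x)=D(\xi,t-s)$. Its last three entries exceed $-b$, and the tail of the optimal solution starts from $\xi=0$. So (∗) applies with $j=0$. The claim follows since $D$ is linear.

(d) We may take $j\le N$ maximal. In problem (8), only $v_0$ can vary at the stages $k<j$. Hence $z_k=\lambda^kw_z$ for $k\le j$, and $v_0(k)=y_{k+1}-y_k$ for $k<j$, with $y_0=w_y$. Using (∗) if $j<N$, we see that $y_1,\dots,y_j$ minimize
$$\sum_{k=1}^j\Big((y_k-y_{k-1})^2+q_k(y_k-\lambda^kw_z)^2\Big),$$
where $q_k=2q$ for $k<N$ and $q_N=q$. The optimality conditions are
$$\begin{aligned}-y_{k+1}+(2+2q)y_k-y_{k-1}&=q_k\lambda^kw_z\qquad(1\le k<j),\\(1+q_j)y_j-y_{j-1}&=q_j\lambda^jw_z.\end{aligned}$$
Define $\varphi_j=1$, $\varphi_{j-1}=1+q_j$ and $\varphi_{k-1}=(2+2q)\varphi_k-\varphi_{k+1}$ for $1\le k<j$. Multiplying the $k$-th condition by $\varphi_k$ and summing gives
$$\varphi_0y_1-\varphi_1y_0=w_z\sum_{k=1}^jq_k\varphi_k\lambda^k.$$
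Thus $v_0(0)=g\,w_z-a\,w_y$ with
$$a=1-\frac{\varphi_1}{\varphi_0},\qquad g=\frac1{\varphi_0}\sum_{k=1}^jq_k\varphi_k\lambda^k.\tag{15}$$
We have $2+2q=\beta+\beta^{-1}$ and $1<1+q_j\le\beta$. Backward induction gives $1<\varphi_{k-1}/\varphi_k\le\beta$ for all $k$. Hence $0<a<1$ and $g\ge q\lambda^j/\beta^j=q\kappa^j$. ∎

Part (d) applies only on the plane $\xi=0$, but by part (c) an open set of states is mapped into this plane. It remains to show that the closed loop passes through (c) and then (d) regularly, whatever the update does in between. We define the effective horizon
$$H=N\quad\text{if }b=0,\qquad H=\min\{N,\ 1+\lfloor\log_4(\Delta/b)\rfloor\}\quad\text{if }b>0.$$

**Theorem 5.2.** *There are $c>0$ and $H_0$, depending only on $\kappa$ and $\lambda$, with the following property. Consider the plant (12), (13) with $H\ge H_0$, any sensitivity scheme, any $x(0)$, and random disturbances. Then, almost surely, the times $n$ with*
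$$\bar u_0(n)\ge c\kappa^H\Delta\qquad\text{and}\qquad\bar y(n+1)\ge c\kappa^H\Delta\tag{16}$$
*have lower density at least $c/H$, and*
$$\liminf_{K\to\infty}\frac1K\sum_{n=0}^{K-1}\ell(\bar x(n),\bar u(n))\ \ge\ c\,\frac{\kappa^{2H}}H\,\Delta^2.\tag{17}$$
*For $b=0$, this remains true if the scheme may use Step 3 whenever any element of the updated sequence $u^\star(\cdot,x)+G(x)w$ leaves $\mathbb U$.*

**Proof:** Dividing states, controls and $b$ by $\Delta$, we may assume $\Delta=1$. Then $b\le4^{1-H}$. We take $H_0\ge N_0$.

*Preliminary bounds.* After a deterministic time, the predictions satisfy $|s|,|t|\le1/2$, and hence $m_k\le4^{-k}-b$. In particular, $m\le1$. If $H<N$, then $m_H<0$ and Lemma 5.1(b) gives $\|S\|\le C\lambda^H$. If $H=N$, the same bound follows from (10). By (4) and Theorem 3.1, there is a deterministic $n_0$ such that
$$|s(n)|,|t(n)|\le\tfrac12\qquad\text{and}\qquad|x(n)|\le C\lambda^H\qquad(n\ge n_0).$$
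We consider only such times. Let $\mathcal F_n$ be the history before $w(n)$ is drawn, so that $x(n)$ is $\mathcal F_n$-measurable.

Let $\xi^\star(n)$ be the $\xi$-part of $Ax(n)+B\mu_N(x(n))$. Call $n$ *regular* if $|\xi(n)|>m(n)$. At regular times,
$$|\xi(n+1)-\xi^\star(n)|\le C_1\tag{18}$$
for a constant $C_1$. To see this, it suffices to bound $e(n)$. Unless the scheme reoptimizes, Lemma 5.1(b) does so. If it reoptimizes and $|\xi(n)|\le5$, we use (4). If it reoptimizes and $|\xi(n)|>5$, then $|\xi|>3\ge m$ on the segment from $x(n)$ to $\bar x(n)$, and Lemma 5.1(b) gives a Lipschitz bound there. The same segment argument, together with Lemma 5.1(a), shows that
$$|\xi(n+1)|\le|\xi(n)|/16+C|w(n)|\qquad\text{if }m(n)<0\text{ and }\bar m(n)<0.\tag{19}$$

*Step 1: return to a bounded set.* Fix $n\ge n_0$. Given $\mathcal F_n$, the event $\bar s(n)<0<\bar t(n)$ has probability at least $1/16$. Suppose that it occurs. Then $m(n+1)<0$, so $n+1$ is regular.

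Let $\tau$ be the first $j\ge n+1$ with $|\xi^\star(j)|\le C_1+1$. If $n+1\le j<\tau$ and $j$ is regular, then (18) gives $|\xi(j+1)|>1\ge m(j+1)$. So $j+1$ is regular as well, and Lemma 5.1(a) gives
$$|\xi^\star(j+1)|\le\frac{|\xi^\star(j)|+C_1+1}{16}\le\frac{|\xi^\star(j)|}8.$$
It follows that $\tau\le n+CH$, that $\tau$ is regular, and that $|\xi(\tau+1)|\le C_2:=2C_1+1$ for every value of $w(\tau)$. Since $\tau$ is a stopping time, $w(\tau),w(\tau+1),\dots$ are still independent and uniform given $\mathcal F_\tau$.

*Step 2: landing on the plane $\xi=0$.* Fix an integer $T$ with $2^T\ge512\,C_2$. For $0<\delta\le1/4$, consider the event
$$\Big|\bar s(\tau)-\tfrac3{16}2^{-T}\Big|\le\delta,\qquad\Big|\bar t(\tau)-\tfrac14\Big|\le\delta,\qquad w(\tau+k)\in[-\delta,\delta]^4\quad(1\le k\le T).$$
Given $\mathcal F_\tau$, the values $\bar s(\tau)$ and $\bar t(\tau)$ are uniform on intervals of length $2$ that contain $[-\frac12,\frac12]$. So this event has conditional probability $\delta^{4T+2}$. On it,
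$$s(\tau+k)=\frac{3\cdot2^{k-T}}{16}\,8^{-k}+O(\delta),\qquad t(\tau+k)=\frac4{16}\,8^{-k}+O(\delta)\tag{20}$$
for $1\le k\le T+1$. For $1\le k\le T$, both $m(\tau+k)$ and $\bar m(\tau+k)$ are therefore at most $-8^{-k}/16+O(\delta)$. For small $\delta$ they are negative, and (19) gives
$$|\xi(\tau+T)|\le16^{1-T}C_2+O(\delta)\le8^{-T}/32+O(\delta).$$

We now fix $\delta$ sufficiently small, depending only on $\kappa$ and $\lambda$. Then $|\xi|+m<0$ and $|\bar\xi|+\bar m<0$ at time $\tau+T$. By Lemma 5.1(c), the update is feasible and is applied. At time $\tau'=\tau+T+1$ we obtain $\xi(\tau')=0$. By (20) we also have $t(\tau')>0$ and $s(\tau')-t(\tau')\ge c_T:=8^{-T-1}/16$.

*Step 3: amplification.* At time $\tau'$ we have $m_k\ge4^{-k}c_T-4^{1-H}$. This is positive for $k<H-C_3$, where $C_3$ is a positive integer with $4^{C_3}c_T>1$. For $H_0>C_3$, Lemma 5.1(d) applies with $j=H-C_3$, and the update is again feasible.

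With conditional probability $1/8$ we have $w_z(\tau')\ge1/2$ and $w_y(\tau')\le0$. In that case
$$\bar u_0(\tau')\ge\tfrac q2\kappa^{H-C_3},\qquad\bar y(\tau'+1)\ge\bar u_0(\tau')-2.$$
For $H_0$ large enough, this is (16).

*Step 4: frequency.* Divide the times from $n_0$ on into blocks of length $\lceil CH\rceil$, long enough to contain Steps 1–3. Let $I_i$ indicate that all events of these steps occur when $n$ is the first time of block $i$. Given the past, $I_i=1$ has probability at least $\pi=\delta^{4T+2}/128$. The strong law for bounded martingale differences gives $\liminf_K\frac1K\sum_{i\le K}I_i\ge\pi$ almost surely. This proves the density claim. Since $\ell\ge u_0^2$, we obtain (17) after decreasing $c$.

Finally, let $b=0$. We needed the unmodified update only at the times $\tau+T$ and $\tau'$. At the first of them, $m_k>0$ for all $k\ge1$, so by (∗) all later elements of the updated sequence are zero. At the second, $m_k>0$ for all $k\ge0$, so only the unconstrained input $u_0$ is changed. In both cases the entire updated sequence is admissible. ∎

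For $b=0$, Theorems 4.2 and 5.2 determine the worst case rate. Among plants satisfying Assumption 2.1 with spectral radius $\lambda>1$, the supremum of the exponential growth rates in $N$ of the average cost is $2\ln\lambda$. For $b>0$, large $\Delta/b$ and long horizons, the state exceeds $\Delta$ by a factor of at least $c(\Delta/b)^{\log_4\kappa}$ infinitely often. The exponent is arbitrarily large for suitable plants. In both cases, reoptimizing and not updating satisfy (7).

**Remark 5.3.** Pannek and Gerdts (2012, Theorem 3.2) bound the sum of $(\ell-\varepsilon)_+$ over the times spent outside a practical stability region $\mathcal L$. For $b=0$ and $N\ge H_0$, by (16), this sum can be finite only if $\varepsilon\ge c\kappa^{2N}\Delta^2$ or $\mathcal L$ contains points of norm at least $c\kappa^N\Delta$. This happens although $\alpha_N\to1$. It does not contradict their theorem, whose constants refer to a fixed $N$.

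The effect is not caused by degeneracy at the predicted states. Linear independence and the second order condition hold everywhere, since the constraints are simple bounds and $J_N$ is strongly convex. At the times $\tau+T$ and $\tau'$, the multipliers of the active constraints equal $2\eta^2m_k/3$. Almost surely they are positive, because $m_k$ has a density at every time $n\ge1$. What fails is that the measured state at time $\tau'$ lies outside the region in which the sensitivity is valid.

**Remark 5.4.** In general the loss cannot be avoided by a short horizon. For $b=0$ and an integer $L\ge H_0$, append the decoupled unconstrained system $\zeta^+=(1+1/L)\zeta+v$ with cost $\zeta^2+8L^2v^2$. Write its value function as $P_N\zeta^2$.

For $N\le L$, the control $v=0$ shows that $P_{N-1}<8L$. The closed loop factor $(1+1/L)\,8L^2/(8L^2+P_{N-1})$ then exceeds one, so the nominal loop is unstable. For $N>L$, the clipped sensitivity scheme has average cost at least $c\kappa^L\Delta^2$ by (17). On the other hand, the feedback $v=-2\zeta/L$ shows that $P_\infty\le33L$. The appended system contributes an average cost tending to $P_\infty\Delta^2/3$ as $N\to\infty$, so reoptimization with a long horizon has average cost at most $CL\Delta^2$.

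With bounded inputs, the amplification can destroy stability. Let $b=0$. Extend (12) by $\zeta^+=3\zeta+u_0+u_4$, add $\zeta^2+(\zeta^+)^2$ to (13), and impose
$$|u_0|\le13,\qquad0\le u_1,u_2,u_3\le1,\qquad|u_4|\le1.$$

**Proposition 5.5.** *For the extended plant there are $N_1$ and $\Delta_0\in(0,1]$ such that the following holds for $N\ge N_1$, $\Delta\le\Delta_0$ and $x(0)=\Delta(0,0,8,12,0)$. Without updates, and with reoptimization, $|\bar x(n)|\le C\Delta$ for all $n$ and all disturbances. With clipped sensitivity updates and random disturbances, $|\bar x(n)|\to\infty$ with probability at least $1-14/(q\kappa^N\Delta)$.*

**Proof:** First keep only the constraints $u_1,u_2,u_3\ge0$. Then $u_4=-3\zeta-u_0$ is optimal, both in the control problem and in (8). The other inputs are as before, and Assumption 2.1 holds. Since $c|u^\star(k,x)|^2\le V_N(x)\le C|x|^2$, the omitted bounds hold strictly on a ball around $0$ that is independent of $N$. On this ball, both problems have the same $u^\star$ and $G$. For small $\Delta_0$, Theorem 3.1 keeps the first two schemes inside the ball and proves the first claim.

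For the sensitivity scheme, $\xi(0)=0$, $m(0)=-4\Delta$ and $|\bar\xi(0)|+\bar m(0)\le(\sqrt2-2)\Delta<0$. By Lemma 5.1(c), the first update is feasible for small $\Delta_0$. It gives $\xi(1)=0$, $\zeta(1)=0$ and
$$s(1)\ge\tfrac74\Delta>\tfrac{13}8\Delta\ge t(1)>0.$$
So Lemma 5.1(d) applies at time $1$ with $j=N$. With at least the stated probability, $g|w_z(1)|\ge14$, and then $\bar u_0(1)$ is clipped to $\pm13$. This gives $|\bar\zeta(2)|\ge13-1-4\Delta\ge8$. From then on, $|\bar\zeta(n+1)|\ge3|\bar\zeta(n)|-15$ for all admissible controls. Hence $|\bar\zeta(n)|-15/2$ at least triples in every step. ∎

## 6. Numerical Results

To show the size of the effect, we evaluate (15) for $\lambda=2$, $\kappa=1.6$ and $b=0$, so that $\beta=5/4$ and $q=1/40$. The values below come from this formula and involve no simulation. Starting from $x(0)=\Delta(0,0,8,12)$, every disturbance $w(0)$ leads to the situation of Lemma 5.1(d) with $j=N$. There $\varphi_k=\cosh((N-k)\ln\beta)$, and $g\sim1.6^N/6$ as $N\to\infty$.

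| $N$ | 5 | 10 | 20 | 30 | 40 |
|---|---|---|---|---|---|
| $g$ | $1.4$ | $18$ | $2.0\cdot10^3$ | $2.2\cdot10^5$ | $2.4\cdot10^7$ |

*Table 1. Gain from $w_z(1)$ to the applied control $\bar u_0(1)$.*

For comparison, $|\bar\xi(1)|+\bar m(1)\le(\sqrt2+23/8)\Delta$. By Lemma 5.1(a), the reoptimized control at the same measured state satisfies $|u_0|\le0.27\Delta$ for every $N$.

## 7. Conclusions and Outlook

For input constrained linear quadratic MPC without terminal conditions, performance bounds for sensitivity updates cannot in general be uniform in the horizon. Under global cost controllability and for spectral radius $\lambda>1$, their worst exponential growth rate is $2\ln\lambda$. Independent uniform noise suffices to approach this rate, and testing the update for feasibility does not prevent the loss. Bounding the correction restores a uniform bound, and randomizing the linearization point does so in expectation.

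The plant (12), (13) is specially structured, and we make no claim about typical plants. The lower bound also does not cover methods that monitor the multipliers and follow changes of the active set, such as that of Jäschke et al. (2014). It remains open how many such changes an update must be allowed to follow before its performance becomes independent of the horizon.

## References

Bemporad, A., Morari, M., Dua, V., and Pistikopoulos, E.N. (2002). The explicit linear quadratic regulator for constrained systems. *Automatica*, 38, 3–20.

Bonnans, J.F. and Shapiro, A. (2000). *Perturbation Analysis of Optimization Problems*. Springer.

Duchi, J.C., Bartlett, P.L., and Wainwright, M.J. (2012). Randomized smoothing for stochastic optimization. *SIAM J. Optim.*, 22, 674–701.

Fiacco, A.V. (1983). *Introduction to Sensitivity and Stability Analysis in Nonlinear Programming*. Academic Press.

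Grimm, G., Messina, M.J., Tuna, S.E., and Teel, A.R. (2004). Examples when nonlinear model predictive control is nonrobust. *Automatica*, 40, 1729–1738.

Grimm, G., Messina, M.J., Tuna, S.E., and Teel, A.R. (2005). Model predictive control: for want of a local control Lyapunov function, all is not lost. *IEEE Trans. Automat. Control*, 50, 546–558.

Grüne, L. and Rantzer, A. (2008). On the infinite horizon performance of receding horizon controllers. *IEEE Trans. Automat. Control*, 53, 2100–2111.

Jäschke, J., Yang, X., and Biegler, L.T. (2014). Fast economic model predictive control based on NLP-sensitivities. *J. Process Control*, 24, 1260–1272.

Köhler, J. (2026). Certainty-equivalent adaptive MPC for uncertain nonlinear systems. arXiv:2603.17843.

Li, X., Liu, K., and You, K. (2026). APX-hardness of computing Lipschitz constants for multi-parametric quadratic programs. arXiv:2606.03862.

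Lin, Y., Hu, Y., Qu, G., Li, T., and Wierman, A. (2022). Bounded-regret MPC via perturbation analysis: prediction error, constraints, and nonlinearity. arXiv:2210.12312.

Mayne, D.Q., Rawlings, J.B., Rao, C.V., and Scokaert, P.O.M. (2000). Constrained model predictive control: stability and optimality. *Automatica*, 36, 789–814.

Palma, V.G. (2015). *Robust Updated MPC Schemes*. PhD thesis, Universität Bayreuth.

Pannek, J. and Gerdts, M. (2012). Performance bounds for NMPC combined with sensitivity updates. arXiv:1204.3592.

Pannek, J., Michael, J., and Gerdts, M. (2013). A general framework for nonlinear model predictive control with abstract updates. arXiv:1309.1610.

Schulze Darup, M., Jost, M., Pannocchia, G., and Mönnigmann, M. (2017). On the maximal controller gain in linear MPC. *IFAC-PapersOnLine*, 50(1).

Yang, X. and Biegler, L.T. (2013). Advanced-multi-step nonlinear model predictive control. *J. Process Control*, 23, 1116–1128.

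Zavala, V.M. and Biegler, L.T. (2009). The advanced-step NMPC controller: optimality, stability and robustness. *Automatica*, 45, 86–93.
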